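\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newcommand{\Real}{\mathbb R}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathfrak{F}}

\title{On the classification of symmetrizations satisfying the P\'olya--Szeg\H o inequality with constant or variable exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
\section*{Abstract}

We consider measure-preserving symmetrizations of $\Real^n$ along arbitrary measurable families of fibres.
We prove that the P\'olya--Szeg\H o inequality with an exponent $p>1$, constant or of class $C^1$, can hold only for
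the identity, polarization, and the Steiner, Schwarz and cap symmetrizations. For each of these, except Schwarz symmetrization,
it holds exactly when $p$ is constant on the fibres.

We also treat arbitrary rearrangements when $p$ has a well-separated global minimum. Suppose that $n=2$, or that $n>2$ and the Hessian
at the minimum has simple eigenvalues. Then the inequality holds for some rearrangement other than the identity
if and only if $p$ has a nontrivial orthogonal symmetry.

MSC classes: 49Q20, 26D10, 46E35

}

\section{Introduction}

We begin with definitions. Measurable subsets of $\Real^n$ are identified if they differ by a null set.
A {\it rearrangement} is a map $T$ of the class of sets of finite measure into itself such that $|TE|=|E|$, and
$TE\subset TE'$ whenever $E\subset E'$. It acts on nonnegative functions whose superlevel sets have finite measure by the layer cake formula
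$$
Tu=\int\limits_0^\infty \chi_{T\{u>t\}}\,dt .
$$

A symmetrization splits the space into fibres and replaces the part of a set lying in each fibre by a standard set of the same size.
To avoid any regularity assumption, we describe the fibres by a $\sigma$-algebra $\F$ of measurable sets (the unions of fibres).
Put $m_E(Q)=|E\cap Q|$ for $Q\in\F$. A rearrangement $S$ is called a {\it symmetrization} if, for some $\F$,
\begin{equation}
\label{sym}
m_{SE}=m_E;\qquad\qquad m_E\le m_{E'}\ \Longrightarrow\ SE\subset SE'.
\end{equation}
Examples are the monotone, star-shaped and convex rearrangements, symmetrization along a family of curves,
and sorting the values of a function along the orbits of a finite group of isometries.

Write $x=(x',y)\in\Real^{n-k}\times\Real^k$ in some Cartesian coordinates, fix a unit vector $e\in\Real^k$, and let
\begin{equation}
\label{classical}
\rho(x)=(x',0),\quad 0\le k\le n,\qquad\text{or}\qquad \rho(x)=(x',|y|e),\quad 1\le k\le n.
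\end{equation}
Take the level sets of $\rho$ as fibres. As standard sets take the balls of the fibre centered at $\rho(x)$.
We call the resulting symmetrizations {\it classical}. The first formula gives the identity ($k=0$), the Steiner symmetrizations
and the Schwarz symmetrization ($k=n$). The second gives polarization ($k=1$) and the cap symmetrizations.
All of them satisfy the P\'olya--Szeg\H o inequality
\begin{equation}
\label{PS}
\int\limits_{\Real^n}|\nabla Su|^p\,dx\le\int\limits_{\Real^n}|\nabla u|^p\,dx,
\end{equation}
see \cite{PS, BrS, VS}.

Inequality (\ref{PS}) has been extended in two directions. One is to vary the rearrangement.
Bianchi, Gardner, Gronchi and Kiderlen \cite{BGGK2} proved it for all rearrangements that do not increase the modulus of continuity.
Steiner symmetrization and polarization were characterized in \cite{BGG} and \cite{BGGK1}, among maps attached to a subspace given in advance.
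For a single fibre, Bartoli and Saracco \cite{BaS} determined the families of standard sets that satisfy Talenti's sufficient conditions in a weighted convex domain.
We know of no earlier classification in which the fibres themselves are unknown.

The other direction is to vary the functional, see \cite{Br, BN-CV}. Bankevich and Nazarov \cite{BN} studied the functionals with variable exponent
$$
\J(u)=\int|\nabla u|^{p(x)}dx,\qquad \I(u)=\int\Big(\big(1+|\nabla u|^2\big)^{\frac{p(x)}2}-1\Big)dx
$$
(we subtract $1$ because our integrals are over $\Real^n$). They showed that, on an interval, the symmetric rearrangement never increases $\J$
only if $p$ is constant, whereas $\I$ admits many nonconstant exponents. For Steiner symmetrization in a cylinder they found that $p$ has to be constant along the fibres
even for $\I$. This raises the question of whether some other symmetrization, perhaps with curved fibres adapted to $p$, would do better.

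Throughout the paper
$$
p\in C^1(\Real^n),\qquad p>1,
$$
and $\E$ stands for either $\J$ or $\I$. A rearrangement $T$ is {\it admissible} for $\E$ if $Tu\in W^1_1(\Real^n)$ and $\E(Tu)\le\E(u)$
for every nonnegative $u\in W^1_1(\Real^n)$ with $\E(u)<\infty$.

There are five sections. In Section 2 we associate an order on $\Real^n$ with an admissible rearrangement and study its geometry.
In Section 3 we prove that every admissible symmetrization is classical. Section 4 completes the main result, Theorem \ref{mainThm}:
a symmetrization is admissible if and only if it is classical and $p$ is constant on its fibres.
The only exception is the Schwarz symmetrization for $\I$, where $p$ must be radial but need not be constant; we do not describe all such $p$.
In particular, up to rigid motions, exactly $2n+1$ symmetrizations of $\Real^n$ never increase the Dirichlet integral.

In Section 5 we drop the fibres altogether and assume that $n\ge2$ and $p$ has a well-separated global minimum.
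We show that every admissible rearrangement preserves $p$, unless $\E=\I$ and $p$ is radial.
If in addition $n=2$, or the Hessian at the minimum has simple eigenvalues, then an exponent without orthogonal symmetries admits only the identity.

Several ideas come from elsewhere. Lemma \ref{key} combines the doubling of variables used for viscosity solutions \cite{CIL} with a standard separation
argument for lattices of functions, cf. \cite{Na}. It is known from \cite{HP} that preserving an order restricts the coefficients of a linear diffusion.
The contraction that describes how a rearrangement acts on balls was introduced in \cite{BGGK3}.
Algebras closed under the Laplacian, which appear in Section 3, are used in \cite{MR} to study equidistant partitions.

\section{The order generated by a rearrangement}

Every rearrangement commutes with monotone limits of sets, satisfies $\{Tu>t\}=T\{u>t\}$, and is a contraction in $L^2$, see \cite[Section 3]{BGGK2}.

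A set $A$ is {\it fixed} if $TA=A$. Finite unions and countable intersections of fixed sets are fixed, since monotonicity gives one inclusion and the measures agree.
A {\it fixed function} is a nonnegative $u\in L^2\cap L^\infty$ with $Tu=u$.

We say that $T$ {\it preserves} a set $Q$ if $|TE\cap Q|=|E\cap Q|$ for all $E$. This is equivalent to $T(E\cap Q)=TE\cap Q$ for all $E$,
so the preserved sets form a $\sigma$-algebra. A function is preserved if it is measurable with respect to this $\sigma$-algebra.

In the rest of this section $T$ is admissible for $\E$. Let $\K$ be the class of functions $c+u$, where $c\in\Real$ and $u$ is a continuous fixed function.
It is closed under $\max$, $\min$ and increasing affine changes of the values. We define
$$
x\preceq y\quad\Longleftrightarrow\quad u(x)\le u(y)\ \text{ for all }u\in\K;\qquad\qquad R=\{(x,y):\ x\preceq y\}.
$$
This relation is closed, reflexive and transitive. A set $X$ is {\it upper} if $x\in X$ and $x\preceq y$ imply $y\in X$.
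Its complement is then called {\it lower}. These two notions refer to actual sets, not to classes modulo null sets.

Write $\E(u)=\int F(p(x),|\nabla u|)\,dx$, where $F(q,t)=t^q$ or $F(q,t)=(1+t^2)^{q/2}-1$. In both cases $F$ is strictly convex in $t$,
$F(q,0)=F_t(q,0)=0$, and $F(q,t)\ge t-1$. We set $\E=\infty$ outside $W^1_{1,loc}$. Since $p$ is locally bounded away from $1$,
the functional $\E$ is lower semicontinuous in $L^1_{loc}$. Put
$$
Z_\phi=F_t(p,|\nabla\phi|)\frac{\nabla\phi}{|\nabla\phi|},\qquad L\phi=\operatorname{div}Z_\phi .
$$

For $\delta>0$ let
$$
h(z)=h_\delta(z)=\int\limits_0^{|z|}e^{-\delta^2/s^2}ds .
$$
This function is smooth, the map $\nabla h$ is injective, $|\nabla h|<1$, and $|z|-2\delta\le h(z)\le|z|$.
By a {\it barrier} we mean a function $\phi(x)=f(h(x-a))$, where $f$ is smooth and $f'$ does not vanish.
Since $\nabla h$ vanishes to infinite order at zero, a barrier satisfies $Z_\phi\in C^1$ and $L\phi(a)=0$.

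We need the following regularity result.

\begin{prop}
\label{holder}
{\rm \cite{FZ}.}
Let $B$ be a ball. Let $Z(x,\xi)$ be a continuous vector field with $Z\cdot\xi\ge c|\xi|^{p(x)}-C$ and $|Z|\le C(|\xi|^{p(x)-1}+1)$, where $c>0$.
Then every bounded weak solution $v\in W^{1,p(\cdot)}(B)$ of $\operatorname{div}Z(x,\nabla v)=g$, $g\in L^\infty(B)$, is continuous in $B$.
\end{prop}

\begin{lm}
\label{resolvent}
Let $u$ be the sum of a constant and a fixed function. Then there are functions $u_\eps\in\K$, $\eps>0$, such that $u_\eps-u\to0$ in $L^2$ as $\eps\to0$,
and the following holds for every ball $B$ and all barriers $\phi,\psi$:
\begin{align*}
\phi-\eps L\phi\le u\ \text{ in }B,\quad \phi<\inf u\ \text{ on }\partial B&\quad\Longrightarrow\quad \phi\le u_\eps\ \text{ in }B;\\
\psi-\eps L\psi\ge u\ \text{ in }B,\quad \psi>\sup u\ \text{ on }\partial B&\quad\Longrightarrow\quad \psi\ge u_\eps\ \text{ in }B.
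\end{align*}
\end{lm}

\begin{proof}
We may assume that the constant is zero. Let $v=u_\eps$ be the unique minimizer in $L^2$ of the strictly convex functional
$$
\E(v)+\frac1{2\eps}\|v-u\|_2^2 .
$$
Truncation shows that $0\le v\le\sup u$. Comparison with smooth approximations of $u$ shows that $u_\eps\to u$ in $L^2$.

For $t>0$ the function $(v-t)_+$ vanishes outside a set of finite measure, so it belongs to $W^1_1$. Therefore $\E((Tv-t)_+)\le\E(v)$,
and $\E(Tv)\le\E(v)$ by semicontinuity. Moreover, $\|Tv-u\|_2=\|Tv-Tu\|_2\le\|v-u\|_2$. By uniqueness, $Tv=v$.
The Euler equation is $v-\eps Lv=u$, so $v$ is continuous by Proposition \ref{holder}. Thus $v\in\K$.

Under the hypothesis of the first implication, $w=(\phi-v)_+\chi_B$ has compact support in $B$. Using it as a test function, we get
$$
\int w^2\,dx+\eps\int(Z_\phi-Z_v)\cdot\nabla w\,dx\le0 .
$$
The second term is nonnegative by convexity of $F$, whence $w=0$. The second implication is proved in the same way.
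\end{proof}

The next lemma is the main tool of the paper.

\begin{lm}
\label{key}
{\bf 1}. If $(x,y)\in\partial R$, then $p(x)=p(y)$.

{\bf 2}. Let $x\preceq y$. For every $y'$ there is $x'\preceq y'$ with $|x'-x|\le|y'-y|$. For every $x'$ there is $y'\succeq x'$ with $|y'-y|\le|x'-x|$.
\end{lm}

\begin{proof}
Fix $\delta,\kappa>0$ and put $g_1(x)=h(x-a)$, $g_2(y)=\kappa h(y-b)$. The minimum of $g_1(x)+g_2(y)$ over $R$ is attained and is a Lipschitz function of $(a,b)$.
Where this function is differentiable, its gradient equals $-(\nabla g_1(x_0),\nabla g_2(y_0))$ for every minimizer $(x_0,y_0)$.
Since $\nabla h$ is injective, the minimizer is unique for almost all $(a,b)$. We use only such pairs $(a,b)$.
Let $\alpha=|\nabla g_1(x_0)|$ and $\beta=|\nabla g_2(y_0)|$. We claim that
\begin{equation}
\label{claim}
\alpha=\beta,\qquad\text{and}\qquad p(x_0)=p(y_0)\ \text{ if }\ \alpha>0 .
\end{equation}

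Take $t>0$, $s\in\Real$ and an increasing diffeomorphism $f$ of $\Real$ with $f(0)=0$, $f'(0)=t$, $f''(0)=s$. The barriers
$$
\phi(x)=f\big(g_1(x_0)-g_1(x)\big),\qquad \psi(y)=f\big(g_2(y)-g_2(y_0)\big)
$$
satisfy $\phi(x)<\psi(y)$ on $R$, except at $(x_0,y_0)$, where both vanish. We first show that
\begin{equation}
\label{max}
L\phi(x_0)\le L\psi(y_0).
\end{equation}

Assume the contrary. Put $m=\min\psi-1<0$ and $M=\max\phi+1>0$. Choose a ball $B$ containing $x_0$ and $y_0$ such that $\phi<m-1$ and $\psi>M$ on $\partial B$.
If first $\eps>0$ and then $\eta\in(0,1)$ are taken small, the functions $\tilde\phi=\phi+\eta-\eps L\phi$ and $\tilde\psi=\psi-\eps L\psi$ satisfy
$$
\tilde\phi\le M,\quad \tilde\psi\ge m\quad\text{on }\overline B;\qquad\qquad
\tilde\phi(x)<\tilde\psi(y)\quad\text{on }R\cap(\overline B\times\overline B).
$$
For any $x,y\in\overline B$ there is $u_{xy}\in\K$ with $u_{xy}(x)>\tilde\phi(x)$ and $u_{xy}(y)<\tilde\psi(y)$.
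Indeed, if $x\preceq y$, a constant will do. Otherwise some function in $\K$ is larger at $x$ than at $y$, and we change its values affinely.

For fixed $x$, by compactness, the minimum of finitely many $u_{xy}$ is less than $\tilde\psi$ on $\overline B$ and greater than $\tilde\phi$ near $x$.
Take the maximum of finitely many such minima and truncate it at the levels $m$ and $M$. This gives $u\in\K$ with $m\le u\le M$ and
$\tilde\phi\le u\le\tilde\psi$ on $\overline B$. By Lemma \ref{resolvent}, $\phi+\eta\le u_\eps\le\psi$ in $B$.
Hence $u_\eps(x_0)\ge\eta>0\ge u_\eps(y_0)$, which contradicts $x_0\preceq y_0$. So (\ref{max}) holds.

Both sides of (\ref{max}) are affine functions of $s$. Their slopes are $\partial_t^2[F(p(x_0),\alpha t)]$ and $\partial_t^2[F(p(y_0),\beta t)]$.
Since $s$ is arbitrary, the slopes coincide. Integrating twice, we obtain
$$
F(p(x_0),\alpha t)=F(p(y_0),\beta t),\qquad t>0 .
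$$
Letting $t\to\infty$ gives (\ref{claim}).

{\bf 1}. Let $(a,b)\notin R$ tend to $(x,y)\in\partial R$. Then $(x_0,y_0)\to(x,y)$. Also $(x_0,y_0)\ne(a,b)$, so $\alpha=\beta>0$ and $p(x_0)=p(y_0)$.
In the limit $p(x)=p(y)$.

{\bf 2}. Take $\kappa>1$, $|a-x|<\delta$ and $|b-y'|<\delta$. From $\beta=\alpha<1$ we get $|y_0-b|\le\delta/\sqrt{\ln\kappa}$.
Comparison of $(x_0,y_0)$ with $(x,y)$ gives
$$
|x_0-a|-2\delta\le\delta+\kappa(|y'-y|+\delta).
$$
Let $\delta\to0$ and then $\kappa\to1$. Since $R$ is closed, a limit point of $x_0$ is the required $x'$. The second assertion follows in the same way with $\kappa<1$.
\end{proof}

Let $d_X$ denote the distance to a nonempty set $X$. The second part of Lemma \ref{key} shows that for $x\preceq y$
\begin{equation}
\label{dist}
d_X(y)\le d_X(x)\ \text{ if $X$ is upper};\qquad d_X(x)\le d_X(y)\ \text{ if $X$ is lower}.
\end{equation}

\begin{lm}
\label{upper}
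{\bf 1}. Every compact upper set is fixed.

{\bf 2}. Every fixed set $A$ has a representative which is an upper set, contains every open $U$ with $|U\setminus A|=0$, and misses every open $U$ with $|U\cap A|=0$.

{\bf 3}. If there is a fixed set of positive measure, then every bounded set lies in a compact upper set.
\end{lm}

\begin{proof}
{\bf 1}. Let $X$ be a compact upper set and $y\notin X$. For $x\in X$ we have $x\not\preceq y$. So a superlevel set of some function in $\K$ is an open fixed set
that contains $x$ and misses a neighborhood of $y$. A finite union of such sets contains $X$, and $X$ is a countable intersection of these unions.

{\bf 2}. Apply Lemma \ref{resolvent} to $u=\chi_A$ and choose $\eps_j\to0$ such that $u_{\eps_j}\to u$ a.e.
Then $\{\limsup_j u_{\eps_j}>\frac12\}$ is an upper set representing $A$. If $|B(a,r)\cap A|=0$, the barrier $\frac14+Nh(x-a)$ with large $N$
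shows that $u_\eps(a)\le\frac14$ for small $\eps$. If $|B(a,r)\setminus A|=0$, the barrier $\frac34-Nh(x-a)$ gives $u_\eps(a)\ge\frac34$.

{\bf 3}. By Lemma \ref{resolvent} there is a nonzero continuous fixed function, and hence a nonempty open upper set $U$ of finite measure.
For small $r>0$ the set $X=\{d_{\Real^n\setminus U}\ge r\}$ is nonempty. It is bounded because $|U|<\infty$.
By (\ref{dist}), $X$ and all the sets $\{d_X\le j\}$ are upper.
\end{proof}

A continuous function $g$ is called {\it invariant} if $g(x)=g(y)$ whenever $x\preceq y$.

\begin{lm}
\label{balls}
Suppose that there is a fixed set of positive measure and that $p$ is invariant. Then $T$ preserves all invariant functions, and there is a map $\tau$ such that
\begin{equation}
\label{concentric}
TB(x,r)=B(\tau(x),r)\qquad\text{for all }x\in\Real^n,\ r>0 .
\end{equation}
Moreover, $g\circ\tau=g$ for every invariant $g$.
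\end{lm}

\begin{proof}
Let $g$ be invariant, and let $Q$ be $\{g\ge c\}$ or $\{g\le c\}$. By Lemma \ref{upper}, $Q$ is an increasing union of fixed sets, so $T(E\cap Q)\subset Q$.
By a monotone limit the same is true for $Q=\{g<c\}$. Thus $T(E\cap\{g\ge c\})$ and $T(E\cap\{g<c\})$ are disjoint subsets of $TE$ of total measure $|TE|$.
It follows that $T$ preserves $g$.

Fix $x_0$ and $r$. Put $u(x)=(r-|x-x_0|)_+$ and $v=Tu$. We claim that for every open interval $I$
\begin{equation}
\label{local}
\int\limits_{\{p\in I\}}F(p,|\nabla v|)\,dx\le\int\limits_{\{p\in I\}}F(p,|\nabla u|)\,dx .
\end{equation}
We may assume that $X=\{p\notin I\}$ is nonempty. This set is both upper and lower, so $g=Nd_X$ is invariant for every $N>0$. Hence $T\min(u,g)=\min(v,g)$.
Since $|\nabla g|=N$ a.e. outside $X$,
$$
\E(\min(u,g))=\int\limits_{\{u<g\}}F(p,|\nabla u|)\,dx+\int\limits_{\{u\ge g>0\}}F(p,N)\,dx,
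$$
and likewise for $v$. As $T$ preserves $g$ and $p$, the distribution of $(u,g,p)$ on $\{u>0\}$ equals that of $(v,g,p)$ on $\{v>0\}$.
So the last integral, which is finite, is the same for $u$ and $v$. We cancel it in the inequality $\E(\min(v,g))\le\E(\min(u,g))$ and let $N\to\infty$. This gives (\ref{local}).

Both sides of (\ref{local}) are finite measures in $I$. Therefore we may insert any nonnegative continuous function of $p$ under the integrals.
We take $1/F_t(p,1)$. Since $p$ has the same distribution on $D=\{v>0\}$ as on $B(x_0,r)$, we obtain
$$
\int\limits_D\frac{F(p,|\nabla v|)-F(p,1)}{F_t(p,1)}\,dx\le0 .
$$
By strict convexity, the integrand is at least $|\nabla v|-1$, with equality only where $|\nabla v|=1$.
On the other hand, the coarea formula and the isoperimetric inequality give $\int|\nabla v|\ge\int|\nabla u|=|D|$.
Hence $|\nabla v|=1$ a.e. in $D$, and $v$ is $1$-Lipschitz.

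The function $v$ attains its maximum $r$ at some point $y_0$. Thus $v\ge(r-|x-y_0|)_+$, and equality holds because the integrals agree.
So $TB(x_0,s)=B(y_0,s)$ for all $s\le r$. In particular, $y_0$ does not depend on $r$, and (\ref{concentric}) follows.
Finally, a preserved continuous function has equal means over $B(x,r)$ and $B(\tau(x),r)$. Letting $r\to0$ gives the last assertion.
\end{proof}

\section{Necessary conditions}

In this section $S$ is a symmetrization. By (\ref{sym}), $S$ preserves every $Q\in\F$, and every set $SE$ is fixed.

\begin{lm}
\label{hahn}
For any fixed sets $A_1,A_2$ there is $Q\in\F$ that contains $A_1\setminus A_2$ and misses $A_2\setminus A_1$.
\end{lm}

\begin{proof}
Let $Q$ be the positive set in the Hahn decomposition of $m_{A_1}-m_{A_2}$. The sets $A_i\cap Q$ are fixed and $m_{A_2\cap Q}\le m_{A_1\cap Q}$.
By (\ref{sym}), $A_2\cap Q\subset A_1$. Similarly, $A_1\setminus Q\subset A_2$.
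\end{proof}

The following statement is purely geometric and does not involve the functional.

\begin{thm}
\label{geometric}
Suppose that there is a map $\rho$ with $SB(x,r)=B(\rho(x),r)$ for all $x$ and $r$. Then $\rho$ has the form (\ref{classical}) in suitable coordinates,
and $S$ is the corresponding classical symmetrization.
\end{thm}

\begin{proof}
The inclusion $B(x_1,r)\subset B(x_2,r+|x_1-x_2|)$ shows that $\rho$ is $1$-Lipschitz. Also $\rho\circ\rho=\rho$.
So $C=\rho(\Real^n)$ is the set of fixed points of $\rho$, which is closed and convex. All balls centered in $C$ are fixed.
Let $V$ be the affine hull of $C$. We assume that $0\in V$ and denote by $P$ the orthogonal projection onto $V$.

\smallskip
{\it Step 1. The fibres.} We show that $\F$ consists, up to null sets, of the sets $\rho^{-1}(Y)$ with $Y$ Borel.
If $Q\in\F$, then $|Q\cap B(x,r)|=|Q\cap B(\rho(x),r)|$. So the set $Y$ of density points of $Q$ satisfies $Y=\rho^{-1}(Y)$.

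Conversely, let $\rho(x_1)\ne\rho(x_2)$. For small $r$ the fixed balls $B(\rho(x_i),r)$ are disjoint. By Lemma \ref{hahn} and (\ref{sym}),
some $Q\in\F$ contains $B(x_1,r)$ and misses $B(x_2,r)$. Now let $Y$ be closed. Exhaust $\rho^{-1}(Y)$ and its complement by compact sets $X_i$ and $X'_j$.
Finite intersections and unions of the sets just found give $Q_{ij}\in\F$ containing $X_i$ and missing $X'_j$. Hence $\rho^{-1}(Y)=\bigcup_i\bigcap_jQ_{ij}\in\F$.

Next, we observe that
\begin{equation}
\label{chain}
\rho(w_1)=\rho(w_2)\quad\Longrightarrow\quad |w_1-c|-|w_2-c|\ \text{ does not change sign for }c\in C .
\end{equation}
Otherwise there are balls $A_1,A_2$ centered in $C$ such that $B(w_1,r)\subset A_1\setminus A_2$ and $B(w_2,r)\subset A_2\setminus A_1$ for small $r$.
By Lemma \ref{hahn}, $m_{B(w_1,r)}\ne m_{B(w_2,r)}$. This is impossible, as these two balls have the same image under $S$.

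\smallskip
{\it Step 2. Analytic functions constant on the fibres.} Let $\mathcal A$ be the algebra of real-analytic functions $f$ on $\Real^n$ with $f\circ\rho=f$.
By Step 1, any continuous $g$ with $g\circ\rho=g$ has equal means over $B(x,r)$ and $B(\rho(x),r)$. This has two consequences.

First, expanding the means at $r=0$, we see that $\mathcal A$ is closed under $\Delta$. Hence for $f,g\in\mathcal A$
$$
2\,\nabla f\cdot\nabla g=\Delta(fg)-f\Delta g-g\Delta f\in\mathcal A .
$$
Second, let $\Gamma_t$ be the heat kernel and $\rho_t=\rho*\Gamma_t:\Real^n\to V$. Then the components of $\rho_t$ belong to $\mathcal A$, and $\rho_t\to\rho$ as $t\to0$.

\smallskip
{\it Step 3. The set $C$ is $V$ or a half-space of $V$.} Assume that $C\ne V$, and fix a point $z$ in the relative interior of $C$.
There is $r>0$ such that, for $x$ near $z$, the set $C$ contains the closed ball of $V$ with center $Px$ and radius $r$.
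Let $c$ be a point of this ball farthest from $\rho(x)$. The inequality $|\rho(x)-c|\le|x-c|$ gives
$$
2r\,|\rho(x)-Px|\le|x-Px|^2 .
$$
So $\rho$ is differentiable at $z$ and $D\rho(z)=P$. By the chain rule, $\nabla f(z)\in V$ for $f\in\mathcal A$.
Since $z$ was arbitrary and $f$ is analytic, $\nabla f(x)\in V$ for all $x\in V$.

We also have $D\rho_t(z)\to P$ as $t\to0$. Hence, for a small $t$, the analytic map $\Phi=\rho_t|_V$ has nonzero Jacobian on a dense open set $V'\subset V$.
The entries of $D\Phi\,D\Phi^{\mathsf T}$ are scalar products of gradients of functions in $\mathcal A$, so this matrix is the same at $x$ and at $\rho(x)$.
Thus, for $x\in V'$, the map $\Phi$ is locally invertible at $\rho(x)$ as well. The identity $\Phi\circ\rho=\Phi$ now shows that $\rho|_V$ is smooth near $x$ and has orthogonal differential.
Therefore it coincides near $x$ with an isometry $\gamma$ of $V$. By analyticity, $\rho_s\circ\gamma=\rho_s$ on $V$ for all $s>0$, whence $\rho\circ\gamma=\rho$ on $V$.

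Let $G$ be the group of all isometries $\gamma$ of $V$ with $\rho\circ\gamma=\rho$. We have shown that $\rho(x)\in Gx$ for $x\in V'$.
The orbit $Gz$ meets $C$ only at $z$, so it is uniformly discrete. Consider the locally finite polyhedron
$$
\Pi=\{x\in V:\ |x-z|\le|x-w|\ \text{ for all }w\in Gz\}.
$$
Since $\rho$ is $1$-Lipschitz, $C\subset\Pi$. Conversely, let $x\in V'$ be an interior point of $\Pi$, and let $\rho(x)=\gamma x$ with $\gamma\in G$. Then
$|x-\gamma^{-1}z|=|\rho(x)-z|\le|x-z|$, which forces $\gamma z=z$. Near $z$ we then have $\gamma=\rho\circ\gamma=\rho={\rm id}$.
So $\gamma={\rm id}$ and $x\in C$. Hence $C=\Pi$.

Every facet of $\Pi$ lies in the bisector of $z$ and some $w\in Gz$. Suppose that there are two facets, corresponding to $w_1$ and $w_2$.
At a relatively interior point $c$ of the first one, $|w_1-c|=|z-c|<|w_2-c|$. On the second one the opposite inequality holds. This contradicts (\ref{chain}).
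So $C$ is a half-space of $V$, and the mirror image of $z$ in its boundary belongs to $Gz$.
Since $z$ was arbitrary, $\rho$ acts on $V\setminus C$ as the reflection in this boundary.

\smallskip
{\it Step 4. The form of $\rho$.} If $C=V$, the inequalities $|\rho(x)-c|\le|x-c|$, $c\in V$, give $\rho=P$. This is the first formula in (\ref{classical}).

Otherwise, choose coordinates in which $C=\{(x',se):\ s\ge0\}$. The same inequalities, for $c$ in the relative boundary of $C$, give
$\rho(x',y)=(x',\ell e)$ with a continuous $\ell=\ell(x',y)\ge0$. Since $\rho(x',se)=(x',|s|e)$, we have $(\ell-|s|)^2\le|y-se|^2$ for all real $s$. Therefore
$$
|y\cdot e|\le\ell\le|y| .
$$
Apply (\ref{chain}) to $w_1=(x',y)$, $w_2=(x',-\ell e)$ and $c=(x',se)$. The expression
$$
|w_1-c|^2-|w_2-c|^2=(|y|^2-\ell^2)-2s(\ell+y\cdot e)
$$
does not change sign for $s\ge0$. So $\ell=|y|$ or $\ell=-y\cdot e$. The set of $y$ where these two values differ is connected, and $\ell=|y|$ at its point $y=e$.
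Hence $\ell\equiv|y|$, which is the second formula in (\ref{classical}).

\smallskip
{\it Step 5. The form of $S$.} Consider the balls with rational radii and with centers in a countable dense subset of $C$.
Their traces on a fibre form a dense family of balls of this fibre centered at $\rho(x)$.
By Lemma \ref{hahn}, Step 1 and Fubini's theorem, on almost every fibre the trace of $SE$ contains, or is contained in, each of these traces.
So it is itself a ball of the fibre with the same center. By (\ref{sym}), it has the same measure as the trace of $E$.
\end{proof}

Now we return to the functionals.

\begin{thm}
\label{necessary}
Let a symmetrization $S$ be admissible for $\E$. Then either $S$ is classical and $p$ is constant on its fibres,
or $\E=\I$, $S$ is a Schwarz symmetrization and $p$ is radial about its center.
\end{thm}

\begin{proof}
If $p$ is invariant, Lemma \ref{balls} and Theorem \ref{geometric} give the first alternative.
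Suppose that $p$ is not invariant. Then $R$ has an interior point $(x_0,y_0)$ by Lemma \ref{key}.

Call $x$ and $y$ comparable if $x\preceq y$ or $y\preceq x$. We claim that this relation is transitive.
Suppose that $y_1$ and $y_2$ are both comparable with $x$ but not with each other.
Lemma \ref{hahn}, applied to superlevel sets of two functions in $\K$, gives $Q\in\F$ that contains a ball $U_1$ about $y_1$ and misses a ball $U_2$ about $y_2$.
Let $A$ be a fixed set containing $U_1$, $U_2$ and a neighborhood of $x$. Let $A_1$ and $A_2$ be the representatives of $A\cap Q$ and $A\setminus Q$ given by Lemma \ref{upper}.
Then $U_1\subset A_1\setminus A_2$ and $U_2\subset A_2\setminus A_1$. Since $A_1$ and $A_2$ are upper, no point of $A_1\setminus A_2$ is comparable with a point of $A_2\setminus A_1$.
But almost every point near $x$ lies in one of these two sets, and by Lemma \ref{key} it is comparable with points of both $U_1$ and $U_2$. This contradiction proves the claim.

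The comparability class of $y_0$ contains a ball $B(x_0,r)$. By Lemma \ref{key}, it contains the ball of radius $r$ about each of its points.
So any two points of $\Real^n$ are comparable.

The sets $\{y:\ y\succeq x\}$ are therefore nested, and they are compact by Lemma \ref{upper}. Their intersection $K$ is a nonempty compact upper set. Put $d=d_K$.
By (\ref{dist}), $x\preceq y$ implies $d(y)\le d(x)$, and so $d(y)<d(x)$ implies $x\preceq y$. Since $R$ is closed and contains $\Real^n\times K$, we get
\begin{equation}
\label{total}
R=\{(x,y):\ d(y)\le d(x)\}.
\end{equation}
By Lemma \ref{upper}, every fixed set has the form $\{d<s\}$ or $\{d\le s\}$. There are fixed sets of arbitrarily small positive measure, so $|K|=0$.

Next we show that $K$ is convex. By (\ref{dist}) and (\ref{total}), the distance from $x$ to the lower set $\{d\ge s\}$ depends only on $d(x)$.
Take a ray that leaves $K$ along the outer normal to a supporting hyperplane. On this ray the distance equals $(s-d(x))_+$, so it does everywhere.
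Thus for $x\notin K$ and $s>d(x)$ there is $z_s$ such that $|z_s-x|=s-d(x)$ and $B(z_s,s)\cap K=\emptyset$.
Letting $s\to\infty$, we obtain a hyperplane strictly separating $x$ from $K$. So $K$ is convex and, being a null set, lies in a hyperplane.

Let $u=(r-|x|)_+$ with $r<1$, let $v=Su$, and let $s$ be the level corresponding to the fixed set $\{v>0\}$. Then $v$ vanishes outside a slab of width $2s$. Therefore
$$
c_1r^{n+1}=\int v\,dx\le s\int|\nabla v|\,dx\le s\big(\E(u)+|B(0,r)|\big)\le c_2sr^n,
$$
where the positive constants do not depend on $r$. With $c=c_1/c_2$ we get $|\{d<cr\}|\le|B(0,r)|$ for all $r<1$.
So $K$ has at most $c^{-n}$ points. Being convex, it is a single point, say $K=\{0\}$.

Thus all fixed sets are balls centered at $0$, that is, $S$ is the Schwarz symmetrization. By (\ref{total}), $\partial R=\{|x|=|y|\}$, and $p$ is radial by Lemma \ref{key}.

It remains to exclude $\E=\J$. As in \cite[Theorem 1]{BN}, the functions $\alpha(\eps-|x-a|)_+$ with $\eps\to0$ give $\alpha^{p(0)}\le\alpha^{p(a)}$ for all $a$ and all $\alpha>0$.
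So $p$ would be constant, and hence invariant.
\end{proof}

\section{Sufficient conditions}

Sufficiency follows from the standard polarization argument, which was used for variable exponents in \cite{MSS}. It rests on the following fact.

\begin{prop}
\label{approx}
{\rm \cite{VS}, see also \cite{BrS}.}
Let $S$ be classical and $0\le u\in L^1(\Real^n)$. Then $Su$ is an $L^1$ limit of iterated polarizations of $u$,
taken with respect to hyperplanes whose reflections map each fibre of $S$ to itself.
\end{prop}

We can now state the main result.

\begin{thm}
\label{mainThm}
Let $n\ge1$, $p\in C^1(\Real^n)$, $p>1$, and let $S$ be a symmetrization in the sense of (\ref{sym}).

{\bf 1}. $S$ is admissible for $\J$ if and only if $S$ is classical and $p$ is constant on its fibres.
In particular, for a constant $p>1$ the classical symmetrizations are the only ones that satisfy (\ref{PS}).

{\bf 2}. The same criterion holds for $\I$ if $S$ is not a Schwarz symmetrization.
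If a Schwarz symmetrization is admissible for $\I$, then $p$ is radial about its center.
\end{thm}

\begin{proof}
Necessity is Theorem \ref{necessary}. Let $S$ be classical and $p$ constant on its fibres. Then the reflections in Proposition \ref{approx} leave $p$ unchanged.
A polarization either keeps or exchanges the values of $|\nabla u|$ at almost every pair of mirror points.
So these polarizations change neither $\E(u)$ nor $\|\nabla u\|_1$. By lower semicontinuity, $Su\in W^1_1$ and $\E(Su)\le\E(u)$.
\end{proof}

The assumption $p>1$ cannot be dropped. For $p\equiv1$, inequality (\ref{PS}) also holds for the symmetrization onto the nested balls $B(re/2,r)$, $|e|=1$.

\medskip
\noindent{\bf Remark.} The exception in part {\bf 2} occurs in every dimension. This is a routine consequence of \cite{BN} and \cite{BBMP}.
Let $p=1+(1+r^2)^2$, $r=|x|$. Since $(p-1)^{0.37}$ is convex in $r\in\Real$, the function $M(s,r)=sF(p(r),1/s)$ is jointly convex and decreases in $s$,
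see \cite[Sections 3 and 4]{BN}. So for $\lambda\ge0$ the weight
$$
a_\lambda(r)=\inf_{s>0}\big(M(s,r)+\lambda s\big)
$$
is nonnegative, even and convex. Hence it is nondecreasing for $r\ge0$, and $(a_\lambda(t^{1/n})-a_\lambda(0))t^{1-1/n}$ is convex in $t$.
By \cite{BBMP}, for such weights centered balls minimize the weighted perimeter among sets of given measure.

Put $\mu(t)=|\{u>t\}|$, and let $\Sigma_t$ be the reduced boundary of $\{u>t\}$. For almost all $t$ we have $\int_{\Sigma_t}|\nabla u|^{-1}\le-\mu'(t)$,
with equality for the Schwarz symmetrization $u^*$, see \cite{CF}. If $r(t)$ is the radius of $\{u^*>t\}$, then
$$
\int\limits_{\Sigma_t}M\big(|\nabla u|^{-1},|x|\big)\,d\mathcal H^{n-1}\ge a_\lambda(r(t))\,\mathcal H^{n-1}\big(\partial B(0,r(t))\big)+\lambda\mu'(t).
$$
For $u^*$ this is an equality when $\lambda=-M_s(|\nabla u^*|^{-1},r(t))$. Integration in $t$ gives $\I(u^*)\le\I(u)$.

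\section{The case of arbitrary rearrangements}

Some restriction on $p$ is needed here. If $p$ is monotone in some direction, then a translation is admissible for $\I$ although $p$ may have no symmetry.
We assume that $n\ge2$ and that $p$ has a well-separated global minimum at the origin:
\begin{equation}
\label{well}
\inf_{|x|\ge r}p(x)>p(0)\qquad\text{for every }r>0 .
\end{equation}

\begin{thm}
\label{general}
Let $n\ge2$ and let (\ref{well}) hold. Suppose that $\E=\J$, or that $p$ is not radial.
Then, for every rearrangement $T$ admissible for $\E$, the functions $p$ and $|x|$ are invariant and preserved by $T$, and (\ref{concentric}) holds.
\end{thm}

\begin{proof}
If all the iterates $T^kE$ of a set $E$ lie in one ball, put $E_\infty=\bigcap_j\bigcup_{k\ge j}T^kE$.
Then $|E_\infty|\ge|E|$ and $TE_\infty\supset E_\infty$, so $E_\infty$ is fixed.

Given $r>0$, choose $p_1<p_2$ and $\eps>0$ such that $p<p_1$ in $B(0,\eps)$ and $p\ge p_2$ outside $B(0,r)$. Let $u=(\eps-|x|)_+$. Then
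$$
\E(t\,T^ku)\le\E(tu)=O(t^{p_1}),\qquad t\to\infty .
$$
Hence $\nabla T^ku=0$ outside $B(0,r)$, and so $T^ku=0$ there. Taking $E=B(0,\eps)$, we obtain a fixed set of positive measure in $B(0,r)$.
By Lemma \ref{upper}, the closure of $B(0,r)$ contains a nonempty upper set. Since $r$ is arbitrary, (\ref{dist}) gives
\begin{equation}
\label{norm}
x\preceq y\quad\Longrightarrow\quad|y|\le|x| .
\end{equation}
In particular, all balls centered at $0$ are fixed.

Consider the closed lower set $Y=\{x:\ x\preceq0\}$. By Lemma \ref{key}, $p=p(0)$ on $\partial Y$, so $\partial Y\subset\{0\}$.
Since $n\ge2$, either $Y=\{0\}$ or $Y=\Real^n$.

If $Y=\{0\}$, then $|x|$ is invariant by (\ref{dist}) and (\ref{norm}). So $R$ has empty interior, and $p$ is invariant by Lemma \ref{key}.
Lemma \ref{balls} gives the remaining assertions. It remains to exclude $Y=\Real^n$.

Let $\E=\J$. Take a ball $E=B(a,\eps/2)$ disjoint from $B(0,r)$, and put $u=(\eps/2-|x-a|)_+$. Then $\J(t\,T^ku)=O(t^{p_2})$ as $t\to0$.
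So $T^ku$ is constant in $B(0,\eps)$. The constant is zero because $|E|<|B(0,\eps)|$. The sets $T^kE$ stay in a fixed ball, and $E_\infty$ misses $B(0,\eps)$.
By Lemma \ref{upper}, some nonempty upper set does not contain $0$. Hence $Y\ne\Real^n$.

Finally, we show that $Y=\Real^n$ forces $p$ to be radial. For $c>p(0)$ let $W$ be the component of $\{p<c\}$ containing $0$.
By (\ref{well}), $W$ shrinks to the origin as $c\to p(0)$; we take $c$ so close to $p(0)$ that $W$ is bounded. Let $x\in\partial W$.
The closed set $\{y:\ y\succeq x\}$ contains $0$ and, by Lemma \ref{key}, has no boundary points in $W$. So it contains $\overline W$.
In view of (\ref{norm}), $W$ is a ball $B(0,s)$, and $se_1\preceq se_2$ for all unit vectors $e_1,e_2$.

Let $t>s$. By Lemma \ref{key}, there is $x\preceq te_2$ with $|x-se_1|\le t-s$. By (\ref{norm}), $|x|\ge t$, and therefore $x=te_1$.
Since $s$ can be arbitrarily small, $\{|x|=|y|\}\subset R$. By (\ref{norm}) this set lies in $\partial R$, and so $p$ is radial.
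\end{proof}

\begin{thm}
\label{symmetry}
Let $n\ge2$ and let (\ref{well}) hold. Suppose that $n=2$, or that $p$ is twice differentiable at $0$ and its Hessian there has $n$ distinct eigenvalues.
Then $\E$ has an admissible rearrangement other than the identity if and only if $p\circ\sigma=p$ for some orthogonal map $\sigma\ne{\rm id}$.
\end{thm}

\begin{proof}
If such a $\sigma$ exists, then $E\mapsto\sigma E$ is admissible. Conversely, let $T\ne{\rm id}$ be admissible.
We may assume that $p$ is not radial, so Theorem \ref{general} and Lemma \ref{balls} apply. We have $\tau\ne{\rm id}$.
Indeed, otherwise $T$ would fix all balls, hence all open sets of finite measure, and hence all sets.

Write $x\sim y$ if all invariant functions agree at $x$ and $y$, and call the equivalence classes leaves. Then $\tau(x)\sim x$.
Each leaf is closed and is both upper and lower. By (\ref{dist}), the distance to it is invariant. Therefore
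\begin{equation}
\label{equidistant}
x\sim y\quad\Longrightarrow\quad\text{for every $x'$ there is $y'\sim x'$ with }|y'-y|\le|x'-x| .
\end{equation}
Take $x'=tx$ with $t>0$. Since $|x|$ is invariant, we see that $x\sim y$ implies $tx\sim ty$.
Further, let $g\in C^1$ be invariant. By (\ref{equidistant}), the maximum of $g$ over $\overline B(x,r)$ depends only on the leaf of $x$. So $|\nabla g|$ is invariant.
Applying this to $g_1\pm g_2$, we find that $\nabla g_1\cdot\nabla g_2$ is invariant for all invariant $g_1,g_2\in C^1$.

We claim that there is a finite set $\Sigma$ of orthogonal maps such that $\tau(x)\in\Sigma x$ for all $x$.

Suppose that the Hessian has distinct eigenvalues $\lambda_i$, and use its eigenvectors as coordinate axes. Put $g_j=\sum_i\lambda_i^jx_i^2$.
The functions $g_0=|x|^2$ and $g_1=\lim_{t\to0}2t^{-2}(p(tx)-p(0))$ are invariant, and so are all $g_{j+1}=\frac14\nabla g_1\cdot\nabla g_j$.
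By the Vandermonde determinant, each $x_i^2$ is invariant. Thus the sign changes of the coordinates form a suitable $\Sigma$.

Suppose that $n=2$. Since $p$ is not radial, some leaf $\Lambda$ is a proper subset of the unit circle.
The angular distance $\theta(x)$ from $x/|x|$ to $\Lambda$ is constant on the leaves other than $\{0\}$. Let $\theta_0>0$ be its maximum.
By (\ref{equidistant}), every point of $\Lambda$ lies at angular distance $\theta_0$ from a point where $\theta=\theta_0$.
So it is an endpoint of an open arc of length $2\theta_0$ that misses $\Lambda$. Hence $\Lambda$ is finite.
Since $|\tau(x)|=|x|$ and $\theta(\tau(x))=\theta(x)$, we can take for $\Sigma$ all orthogonal maps sending some point of $\Lambda$ into $\Lambda$. The claim is proved.

The nonempty open set $\{\tau(x)\ne x\}$ is covered by the finitely many closed sets $\{\tau(x)=\sigma x\}$, $\sigma\in\Sigma\setminus\{{\rm id}\}$.
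So $\tau$ coincides with some $\sigma\ne{\rm id}$ on a nonempty open set. As $T$ preserves $p$, the bounded function $1/p$ has equal means over $B(x,r)$ and $B(\tau(x),r)$.
Therefore the analytic function $q_t=(1/p)*\Gamma_t$ satisfies $q_t\circ\tau=q_t$. Hence $q_t\circ\sigma=q_t$ on an open set, and so everywhere.
Letting $t\to0$, we obtain $p\circ\sigma=p$.
\end{proof}

We do not know whether the assumption on the Hessian can be removed for $n\ge3$.

\end{document}
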